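\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Privacy Blanket Is the Exact Limit of Amplification\\ under Repeated Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

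\begin{abstract}
Su, Cheng and Wang proved that the privacy blanket gives the best bound on amplification by shuffling that any decomposition of the local randomizer can give. We prove that no method can improve this bound if the guarantee has to survive repeated collection.

In our model, $n$ independent clients report in each of $T$ shuffled rounds. A client may keep any state, provided that each message has the distribution that the randomizer prescribes for the current value. The protected user's value is constant, and the other values may change. For every $n$ and $\eps$, the best achievable $\delta$ converges to the blanket bound as $T\to\infty$, and a single online client meets the bound for all $T$. This holds for every randomizer with densities whose blanket is determined by countably many inputs. For randomized response and the Laplace mechanism, one change of value per user suffices.

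The exact lower bound uses Ramsey's theorem and needs very many rounds. For a fixed pure randomizer and $\delta=n^{-\kappa}$ with $\kappa>1/2$, the blanket's $\eps$ is forced up to a factor $1-o(1)$ by $\widetilde O(n^2)$ rounds if the alphabets are finite, and by two rounds for the Laplace mechanism. We also answer the two questions of Su et al.\ on worst-case inputs. The blanket bound is largest at the endpoints for the Laplace mechanism on an interval, and at full Hamming distance for joint compositions of input-symmetric randomizers.
\end{abstract}

\section{Introduction}

In the local model of differential privacy (DP)~\cite{DMNS06}, every user passes her value through a local randomizer $\R$ before sending it. The single-message shuffle model adds a shuffler, so that the server sees only the multiset of the $n$ messages~\cite{CSU19,EFM19}. This multiset can be much more private than an individual message.

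The standard proofs of this amplification decompose each distribution $\R(x)$ into a part common to all inputs and a remainder. The \emph{privacy blanket}~\cite{BBGN19} and the \emph{clone} reductions~\cite{FMT21,FMT23} have this form. Su, Cheng and Wang~\cite{SCW25} formalized the class of such decompositions, proved that the blanket is the best one, and showed how to compute its bound. They asked whether other methods can do better. For one round the blanket bound can indeed be loose (Example~\ref{ex:gap}). Its proof tells the adversary which users drew from the remainder and what they sent, and one shuffled round does not reveal this.

Telemetry systems, however, collect the same attribute many times. Fresh noise would be averaged away, so deployed clients store and reuse their randomness, with the aim of protecting a user whose value does not change for as long as collection continues~\cite{EPK14,DKY17}. There are many ways to correlate a user's messages across rounds, and they all give the same accuracy in each round. We ask how much amplification the best of them retains.

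\subsection{Our contributions}

A \emph{client} for $\R$ is any randomized map from sequences of values to sequences of messages whose $t$-th message has distribution $\R(x_t)$. Users run their clients independently, and each round is shuffled separately. User~1 holds a constant value, either $a$ or $b$. The other users follow a worst-case schedule of values that the adversary knows. Throughout, $\R$ has densities whose infimum is determined by countably many inputs.

\paragraph{The exact limit.}
For every $n$ and $\eps$, the smallest $\delta$ that clients can guarantee over $T$ rounds converges to the blanket bound as $T\to\infty$ (Theorem~\ref{thm:exact}). The main step is a lower bound against all clients (Theorem~\ref{thm:lower}): from a long enough transcript, the adversary can simulate, to any accuracy, the view that the blanket reduction gives away. The clients may differ between users, depend on time, and even know their future inputs. A simple online client matches this bound (Theorem~\ref{thm:upper}).

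If each user $i\ge2$ is confined to a finite set $S_i$ of values, the limit is given by the blankets of these sets, and the attack needs only $|S_i|-1$ changes by user $i$. Thus the lower and upper bounds of~\cite{SCW25} are the two ends of one family of exact answers. We also show that the restriction to a constant protected user is needed: over enough rounds, shuffling cannot hide whether a user switched her value (Proposition~\ref{prop:switch}).

\paragraph{Attacks with few rounds.}
Fix a pure randomizer and let $\delta=n^{-\kappa}$ with $\kappa>1/2$. If the alphabets are finite, $O(n^2\ln^5 n)$ rounds force every client to an $\eps$ that is at least $1-o(1)$ times that of the blanket. This attack lets the other users change their values in every round. For the Laplace mechanism and for randomizers with two inputs, two rounds suffice (Theorem~\ref{thm:fast}).

\paragraph{Worst-case inputs.}
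To use the limit, one must maximize it over $(a,b)$. Su et al.~\cite[Section~8]{SCW25} left open whether the endpoints are the worst pair for the Laplace mechanism on an interval, and whether full Hamming distance is worst for a joint composition of input-symmetric randomizers. We prove both statements for all $n$ and $\eps$, the first for every positive, symmetric, unimodal noise density (Theorem~\ref{thm:pair}).

\subsection{Related Work}

The closest work is~\cite{SCW25}. Its optimality theorem compares the blanket with other \emph{proofs}, whereas ours compares it with the actual privacy loss. We use the idea of that theorem, completing a smaller common part to the blanket, at the end of Lemma~\ref{lem:latent}.

The lower bound in~\cite{SCW25} uses one round in which all other users hold the same value. Takagi and Liew~\cite{TL26} found the asymptotics of this lower bound and of the blanket bound. They characterized when the two agree to first order, which is the case for $k$-ary randomized response with $k\ge3$ but not for Laplace or Gaussian noise. They also point out the difficulty of finding the worst pair at finite $n$. Shvets~\cite{Shv26} compares privacy profiles through stop-loss transforms when the other users hold one common value. Section~\ref{sec:pair} uses the same order. We know of no earlier lower bound that matches the blanket for general randomizers at finite $n$.

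Memoization is studied in the local model in~\cite{EPK14,DKY17,APPG23}. Protocols that report only sampled changes, such as that of~\cite{EFM19}, are outside our model. Comparing anonymized batches across time is the idea behind intersection and statistical disclosure attacks on mixes~\cite{Dan03}. What we add is that such an attack works against every client and stops exactly at the blanket.

Two of our tools are classical. The optimal client runs the maximal coupling~\cite{Lin92} online, much as the shrinking dartboard algorithm does~\cite{GVW10}. Lemma~\ref{lem:ramsey} combines the extraction of a spreading subsequence by Ramsey's theorem~\cite{Ram30,BS74} with an $L^2$ proof of the de~Finetti--Ryll-Nardzewski theorem~\cite{RN57}.

\subsection{Roadmap}

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:review} reviews the blanket. Section~\ref{sec:exact} determines the exact limit, Section~\ref{sec:fast} gives the attacks with few rounds, and Section~\ref{sec:pair} identifies the worst-case inputs. Sections~\ref{sec:discussion} and~\ref{sec:limitation} discuss the scope of the results. The appendix proves a tail estimate.

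\section{Preliminaries}\label{sec:prelim}

A local randomizer $\R:\X\to\Y$ has messages in a standard Borel space $\Y$. We assume that each $\R(x)$ has a density $\R_x$ with respect to a common $\sigma$-finite measure, and we write
\[
c(y)=\inf_{x\in\X}\R_x(y),\qquad \gamma=\int c .
\]
We also assume that some countable subset of $\X$ gives the same infimum. This holds if $\X$ is countable, or if $\X$ is separable and $\R_x(y)$ is continuous in $x$. The randomizer is \emph{pure} if it is $\eps_0$-locally private for some finite $\eps_0$, in which case $c\le\R_x\le e^{\eps_0}c$ almost everywhere.

\begin{definition}[Hockey-Stick Divergence]
For distributions $P,Q$ and $\eps\ge0$, let
\[
D_{e^\eps}(P\|Q)=\sup_{0\le\psi\le1}\big(\E_P\psi-e^\eps\E_Q\psi\big).
\]
A mechanism is $(\eps,\delta)$-DP if this is at most $\delta$ for its output distributions on every ordered pair of neighboring inputs.
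\end{definition}

The divergence does not increase under post-processing. It changes by at most $(1+e^\eps)\eta$ when each argument changes by at most $\eta$ in total variation distance $\TV$.

\begin{definition}[Client]
A $T$-round \emph{client} for $\R$ is a randomized map $(x_1,\dots,x_T)\mapsto(Y_1,\dots,Y_T)$ such that $Y_t\sim\R(x_t)$ for every input sequence and every $t$. It is \emph{sticky} if $x_{t+1}=x_t$ implies $Y_{t+1}=Y_t$ almost surely.
\end{definition}

Fresh randomization is a client, and storing one response per value is a sticky client. The two-stage scheme of~\cite{EPK14}, which adds fresh noise to a stored response, is a client for the composition of its two stages.

\begin{definition}[Repeated Shuffling]
Let $n$ users run clients for $\R$ with independent randomness. A \emph{schedule} $w$ assigns a sequence in $\X^T$ to each user $i\ge2$. If user~1 holds $x$ in all rounds, the \emph{transcript} is $\Tr_w(x)=(M_1,\dots,M_T)$, where $M_t$ is the multiset of the $n$ messages of round $t$. The optimal $T$-round guarantee is
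\[
\delta_T(\eps;a,b)=\inf_{\text{clients}}\ \sup_{w}\ D_{e^\eps}\big(\Tr_w(a)\,\|\,\Tr_w(b)\big).
\]
\end{definition}

Whatever the clients are, each $M_t$ has the distribution of the one-round protocol on the current values.

\section{Review of the Privacy Blanket}\label{sec:review}

We state the blanket reduction with a separate set of values for each user.

\begin{definition}[Blanket View]\label{def:view}
Let $\bS=(S_2,\dots,S_n)$, where each $S_i$ is $\X$ or a nonempty finite subset of it. Put $c_i=\inf_{s\in S_i}\R_s$ and $\gamma_i=\int c_i$. Independently, each user $i\ge2$ joins a set $I$ with probability $\gamma_i$, and in that case draws a message from $c_i/\gamma_i$. User~1 draws a message from $\R(x)$. The view $\B_{\bS}(x)$ consists of $I$ and the multiset of these $|I|+1$ messages.
\end{definition}

If all $S_i$ are singletons, this is one shuffled round. If all $S_i=\X$, we write $\B(x)$. In that case only the size of $I$ carries information, and we recover the reduction of~\cite{BBGN19}. The \emph{blanket bound} is
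\[
\delta^{\B}(\eps;a,b)=D_{e^\eps}\big(\B(a)\,\|\,\B(b)\big).
\]

Suppose that every $\R_x$ vanishes almost everywhere on $\{c=0\}$. Let $W\sim c/\gamma$ and $A_x=\R_x(W)/c(W)$. The \emph{generalized privacy amplification random variable} (GPARV) $G=G_\eps^{a,b}$ equals $A_a-e^\eps A_b$ with probability $\gamma$ and $0$ otherwise.

\begin{property}[{\cite{BBGN19}; in this form \cite[Section~5.1]{SCW25}}]\label{prop:gparv}
Under this assumption, for independent copies $G_1,\dots,G_n$ of $G$,
\[
\delta^{\B}(\eps;a,b)=\frac1n\,\E\,(G_1+\dots+G_n)_+ .
\]
\end{property}

\section{Repeated Shuffling and the Optimal Bounds}\label{sec:exact}

We first give a client whose transcript can be simulated from the blanket view. We then show that, for all clients, the blanket view can be approximately simulated from the transcript.

\subsection{A client that keeps the blanket}

Let $\Gamma_x=\{(y,u):0<u\le\R_x(y)\}$ be the region under the graph of $\R_x$. It has measure one. The \emph{lazy client} (Algorithm~\ref{alg:lazy}) stores a point of this region and moves it only when it must.

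\begin{algorithm}[ht]
\caption{The lazy client}\label{alg:lazy}
\begin{algorithmic}[0]
\State Draw $(y,u)$ uniformly from $\Gamma_{x_1}$ and send $y$
\For{$t=2,3,\dots$}
\If{$(y,u)\notin\Gamma_{x_t}$}
\State Draw a new $(y,u)$ uniformly from $\Gamma_{x_t}\setminus\Gamma_{x_{t-1}}$
\EndIf
\State Send $y$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:lazy} is a client for $\R$. Suppose that all users run it. For every $T$, every $\bS$, and every schedule $w$ in which user $i$ stays in $S_i$, there is a randomized map $f$ with $f(\B_{\bS}(x))\stackrel d=\Tr_w(x)$ for all $x$.
\end{theorem}

\begin{proof}
The sets $\Gamma_{x_{t-1}}\setminus\Gamma_{x_t}$ and $\Gamma_{x_t}\setminus\Gamma_{x_{t-1}}$ have equal measure. By induction, the stored point is uniform on $\Gamma_{x_t}$ in round $t$, so the message has distribution $\R(x_t)$.

Let $I$ consist of the users $i\ge2$ whose first point satisfies $u\le c_i(y)$. These users and user~1 never change their messages. The set $I$ and the multiset of these messages are distributed as $\B_{\bS}(x)$. Given this view, $f$ samples the message sequence of each user $i\notin I$, conditioned on her first point having $u>c_i(y)$. It adds these messages to the multiset in each round.
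\end{proof}

\subsection{No client is stronger than the blanket}

\begin{theorem}\label{thm:lower}
Fix $\R$, $n$, inputs $a,b$, finite sets $S_2,\dots,S_n$, and $\eta>0$. There is a $T_0$ with the following property. For all $T\ge T_0$ and all $T$-round clients, there are a schedule $w$ and a randomized map $g$ such that
\[
\TV\big(g(\Tr_w(x)),\,\B_{\bS}(x)\big)\le\eta\qquad\text{for }x\in\{a,b\}.
\]
In this schedule, user $i$ stays in $S_i$ and changes her value $|S_i|-1$ times. For sticky clients one can take $\eta=0$ and $T_0=J:=1+\sum_{i\ge2}(|S_i|-1)$.
\end{theorem}

The schedule has $J$ consecutive \emph{phases}, during each of which all values are constant. Order each $S_i$, and start every user at her first value. User~2 steps through $S_2$, one step at each phase boundary, then user~3 steps through $S_3$, and so on. Let $z^i_j$ be the value of user $i$ in phase $j$. Only the lengths of the phases will depend on the clients.

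We first treat an ideal case, in which each user has a hidden message distribution for each of her values and the adversary sees the multiset of these distributions in each phase.

\begin{lemma}\label{lem:latent}
Let $p_1$ be a random distribution on $\Y$ with $\E p_1=\R(x)$. For $i\ge2$, let $(p_{i,s})_{s\in S_i}$ be random distributions with $\E p_{i,s}=\R(s)$. Assume that different users are independent. Define the multisets
\[
\Lambda_j=\{p_1\}\cup\{p_{i,z^i_j}:i\ge2\},\qquad j=1,\dots,J.
\]
There is a randomized map, depending neither on $x$ nor on the law of $p_1$, that turns $(\Lambda_1,\dots,\Lambda_J)$ into a sample of $\B_{\bS}(x)$.
\end{lemma}

\begin{proof}
Let $I_0$ be the set of users $i\ge2$ for whom all the $p_{i,s}$ are equal, and call their common value $p_i$. Suppose that user $i$ steps from $s$ to $s'$ after phase $j$. Then $\Lambda_j=\Lambda_{j+1}$ if $p_{i,s}=p_{i,s'}$, and otherwise the multiset difference $\Lambda_j\setminus\Lambda_{j+1}$ is $\{p_{i,s}\}$. So the multisets determine $I_0$. For a user $i\ge2$ outside $I_0$, the first of her steps that changes the multiset reveals the distribution she had in phase~1. Removing these distributions from $\Lambda_1$ leaves $\{p_1\}\cup\{p_i:i\in I_0\}$.

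Draw one message from each remaining distribution. Together with $I_0$, this gives the view of Definition~\ref{def:view}, with $c_i$ replaced by the density $c_i'$ of the measure $\E[p_i\mathbf 1_{i\in I_0}]$. This measure is at most $\E p_{i,s}=\R(s)$ for each $s\in S_i$, so $c_i'\le c_i$.

Finally, for each user $i\ge2$ outside $I_0$ independently, use the sub-probability density $(c_i-c_i')/(1-\int c_i')$ to decide whether to add her and with which message. Each user $i\ge2$ now contributes a message with sub-probability density $c_i$, independently of the others.
\end{proof}

A general client has no such hidden distributions, since its behavior may depend on the time and on its whole input. The next lemma shows that they appear when the phases and the observed rounds are well chosen.

\begin{lemma}\label{lem:ramsey}
Let $\Y$ be finite. Let $z^1,\dots,z^m\in\X^J$ be sequences in which equal values occupy consecutive positions. Let $T_r\to\infty$, and for each $r$ let $C_r^1,\dots,C_r^m$ be $T_r$-round clients. After passing to a subsequence, there exist
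\begin{itemize}
\item for each $r$, a partition of the rounds into $J$ consecutive phases and $L_r$ selected rounds in each phase, where $L_r\to\infty$;
\item for each $v\le m$, random distributions $p_{v,s}$, indexed by the values $s$ in $z^v$ and not depending on $r$, with $\E p_{v,s}=\R(s)$,
\end{itemize}
such that the following holds for all $v$ and $L$. Run $C_r^v$ with value $z^v_j$ in phase $j$. Its messages in the first $L$ selected rounds of all phases converge in law to variables that, given $(p_{v,s})_s$, are independent and have distribution $p_{v,z^v_j}$ in phase $j$.
\end{lemma}

\begin{proof}
Fix $L\ge2$, put $Q=L^4$, and consider $T$-round clients $C^1,\dots,C^m$ with $T$ large.

\emph{Step 1: homogeneous rounds.}
Take a tuple of rounds $\tau=(t_1<\dots<t_q)$ with $q\le J+JL$, an index $v$, and a word $u$ of length $q$ over the values in $z^v$. These define an input sequence that equals $u_l$ on $[t_l,t_{l+1})$, equals $u_1$ before $t_1$, and equals $u_q$ from $t_q$ on. Let $\nu(\tau,v,u)$ be the law of the messages that $C^v$ sends in the rounds $\tau$ on this input.

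Divide the distributions on $\Y^q$ into finitely many cells of $\TV$-diameter at most $1/Q$. Color $\tau$ by the list of the cells of $\nu(\tau,v,u)$ over all $v$ and $u$. The number of colors depends neither on $T$ nor on the clients. Apply Ramsey's theorem successively for each $q$. If $T$ is large enough, we obtain a set of $J(1+LQ)$ rounds within which the color of a tuple depends only on its length.

Cut this set into $J$ consecutive groups, each consisting of one \emph{marker} followed by $L$ \emph{blocks} of $Q$ rounds. Phase~1 starts at round~1, and phase $j\ge2$ starts at the $j$-th marker. Fix $v$, and let $Y_1,\dots,Y_T$ be the messages of $C^v$ when it holds $z^v_j$ in phase $j$. A \emph{run} is the union of the phases in which it holds a given value. We claim:
\begin{quote}
$(*)$ If $O$ and $O'$ are sets of at most $JL$ block rounds with equally many elements in each run, then the laws of $(Y_t)_{t\in O}$ and $(Y_t)_{t\in O'}$ are within $1/Q$.
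\end{quote}
To see this, add the first marker of each run to $O$ to form a tuple $\tau$, and let $u$ list the values held in these rounds. The input defined by $\tau$ and $u$ is the actual input. The same construction for $O'$ gives the same word, with the markers in the same positions. The two tuples have the same color, which proves $(*)$.

\emph{Step 2: hidden distributions.}
Let $\hat p_\beta$ be the empirical distribution of the messages in block $\beta$. By $(*)$, the probabilities $\Pr[Y_t=Y_{t'}]$, for distinct block rounds $t,t'$ of one run, lie in an interval $[\pi,\pi+1/Q]$. Hence two different blocks of one run satisfy
\[
\E\|\hat p_\beta-\hat p_{\beta'}\|_2^2\le 2\Big(\pi+\frac2Q\Big)-2\pi=\frac4Q,
\qquad\text{so}\qquad
\E\,\TV(\hat p_\beta,\hat p_{\beta'})\le\sqrt{|\Y|/Q}.
\]
Let $p_{v,s}$ be $\hat p_\beta$ for the first block of the run with value $s$. Then $\E p_{v,s}=\R(s)$.

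Select the first round of each block. By $(*)$, the law of the selected messages changes by at most $1/Q$ if we instead take an independent uniformly random round from each block. Given $Y_1,\dots,Y_T$, the messages in these random rounds are independent with distributions $\hat p_\beta$. Now replace each $\hat p_\beta$ by the $p_{v,s}$ of its run. The selected messages are therefore within
\[
1/Q+JL\sqrt{|\Y|/Q}=O(1/L)
\]
of conditionally independent samples from the distributions $p_{v,z^v_j}$.

\emph{Step 3: the limit.}
Apply Steps~1 and~2 for each large $r$, with $L=L_r$ growing slowly enough. The families $(p_{v,s})_s$ take values in a fixed compact set, so their laws converge weakly along a subsequence. The means, and the probability of any outcome of finitely many conditionally independent samples, are expectations of polynomials in $(p_{v,s})_s$. They converge too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
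For sticky clients, use any $J$ nonempty phases. Let $p_{i,s}$ be the point mass at the message that user $i$ sends while holding $s$, and define $p_1$ likewise. The transcript shows the $\Lambda_j$, and Lemma~\ref{lem:latent} applies.

Next consider general clients and finite $\Y$. If the theorem fails, there are $T_r\to\infty$ and clients for which no $w$ and $g$ work. Apply Lemma~\ref{lem:ramsey} to the clients of users $2,\dots,n$ with their sequences $z^i$, and to two copies of the client of user~1 with the constant sequences $a$ and $b$.

For $x\in\{a,b\}$, consider the following limit experiment. Draw the hidden distributions of the $n$ users independently, using the copy of user~1 that holds $x$. In each phase $j$, observe infinitely many independent multisets, each containing one sample from every member of $\Lambda_j$. Let $O$ be the whole observation, and let $O_L$ be its first $L$ multisets in each phase. Since the users are independent, the first $L$ selected rounds of each phase of the real transcript converge in law to $O_L$.

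By the law of large numbers, $O$ almost surely determines the conditional law of a multiset $M$ of phase $j$. It therefore determines the polynomial
\[
\E\Big[\prod_{y\in M}X_y\ \Big|\ \Lambda_j\Big]=\prod_{p\in\Lambda_j}\ \sum_{y\in\Y}p(y)X_y
\]
in the indeterminates $X_y$. The coefficients of each linear factor sum to one, so by unique factorization the polynomial determines $\Lambda_j$. This recovery is measurable, being the inverse of a continuous injection on a compact space.

Lemma~\ref{lem:latent} now gives a probability vector $g_\infty(O)$ on the finite set of views whose mean is the law of $\B_{\bS}(x)$, for both values of $x$. Let $g_L=\E[g_\infty(O)\mid O_L]$, taken under the average of the two laws of $O$. By martingale convergence, $\E\|g_L-g_\infty\|_1\to0$ under this average, and hence under each law. Fix $L$ so that sampling from $g_L(O_L)$ has error at most $\eta/2$ for both $x$. As $O_L$ takes finitely many values, applying $g_L$ to the real transcript has error at most $\eta$ for large $r$. This is a contradiction.

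Finally let $\Y$ be arbitrary. Let $F=\{a,b\}\cup\bigcup_iS_i$, and take densities with respect to $\mu=\sum_{x\in F}\R(x)$. For $\zeta>0$, choose a finite partition of $\Y$ such that each $\R_x$, $x\in F$, is within $\zeta$ in $L^1(\mu)$ of its cellwise average $\bar\R_x$. Replace each message by its cell and apply the finite case. Then replace each cell in the simulated view by a sample from $\mu$ conditioned on that cell. Since the $\bar\R_x$ are constant on cells, this simulates the blanket view of $\bar\R$. That view is within $\zeta(1+\sum_i|S_i|)$ of the blanket view of $\R$. Taking $\zeta$ small completes the proof.
\end{proof}

\subsection{The exact limit}

\begin{theorem}\label{thm:exact}
For every randomizer as in Section~\ref{sec:prelim}, and all $n$, $\eps\ge0$ and $a,b$,
\[
\delta_T(\eps;a,b)\le\delta^{\B}(\eps;a,b)\ \text{ for all }T,
\qquad
\lim_{T\to\infty}\delta_T(\eps;a,b)=\delta^{\B}(\eps;a,b).
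\]
If each user $i\ge2$ is confined to a finite set $S_i$, the same holds with $D_{e^\eps}(\B_{\bS}(a)\|\B_{\bS}(b))$ in place of $\delta^{\B}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower}, for $T\ge T_0$ all clients have divergence at least $D_{e^\eps}(\B_{\bS}(a)\|\B_{\bS}(b))-(1+e^\eps)\eta$ on some schedule. This proves the statement for finite sets. Now let all $S_i$ equal a finite set that increases to a countable set determining $c$. By dominated convergence, $\TV(\B_{\bS}(x),\B(x))\le\sum_i\|c_i-c\|_1\to0$.
\end{proof}

The lazy client does not depend on $a$ and $b$. So the best $\delta$ that holds for all pairs and all $T$ is exactly $\sup_{a,b}\delta^{\B}(\eps;a,b)$.

\begin{example}
For $k$-ary randomized response, $c=\min(\R_1,\R_2)$. For the Laplace mechanism on $[0,1]$, $c=\min(\R_0,\R_1)$. In both cases one change per user forces the blanket bound in the limit. Against sticky clients it is forced exactly after $n$ rounds.
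\end{example}

\begin{example}
Suppose that Laplace clients store an independent response for each value. Then every change of value changes the message, so $I_0$ is empty in Lemma~\ref{lem:latent}. After $n$ rounds the adversary has isolated the message of user~1, and no amplification remains. The lazy client has the same accuracy in each round and keeps the blanket bound forever.
\end{example}

\subsection{A change of value cannot be hidden}

\begin{proposition}\label{prop:switch}
Fix $\R,n,a,b$ and $\eta>0$, and let users $2,\dots,n$ hold $a$ throughout. There is a $T_0$ such that, for all $T\ge T_0$ and all clients, some round $t$ and some event satisfy the following. The event has probability at most $\eta$ if user~1 always holds $a$. It has probability at least $\TV(\R(a),\R(b))-\eta$ if she switches to $b$ in round $t$.
\end{proposition}

\begin{proof}
Replace each message $y$ by the bit $\mathbf 1[\R_a(y)>\R_b(y)]$, which preserves $\TV(\R(a),\R(b))$. Suppose that the claim fails along a sequence $T_r\to\infty$. Apply Lemma~\ref{lem:ramsey} with $J=2$, the sequence $(a,a)$ for every user, and the sequence $(a,b)$ for a second copy of user~1. As above, the limit observation determines $\Lambda_1$ and $\Lambda_2$. Without a switch they are equal. With a switch they differ with probability
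\[
\Pr[p_{1,a}\ne p_{1,b}]\ge\E\,\TV(p_{1,a},p_{1,b})\ge\TV(\R(a),\R(b)).
\]
Approximate this event, under both laws, by an event depending on some $O_L$. For large $r$ this gives a contradiction.
\end{proof}

Thus, for every $n$ and $\eps$, hiding a single switch over unboundedly many rounds requires $\delta\ge\TV(\R(a),\R(b))$.

\section{Attacks with Few Rounds}\label{sec:fast}

In this section $\R$ is a fixed pure randomizer, $\R(a)\ne\R(b)$, and $\kappa>1/2$. Put
\[
\varphi=\frac{\R_a-\R_b}{c},\qquad
\sigma^2=\int\varphi^2c=\int\varphi\,(\R_a-\R_b),\qquad
\eps_n=\sigma\sqrt{\frac{(2\kappa-1)\ln n}{n}},
\]
with $\varphi=0$ where $c=0$. The function $\varphi$ is bounded.

To first order, $\eps_n$ is the $\eps$ that the blanket gives at $\delta=n^{-\kappa}$~\cite{TL26}. The upper estimate is quick to check. Let $\eps=\theta\eps_n$ with $\theta>1$. The GPARV is bounded, with $\E G\le-\eps$ and $\E G^2=\sigma^2+O(\eps)$. Using $z_+\le e^{\lambda z}/\lambda$ with $\lambda=\eps/\sigma^2$ in Property~\ref{prop:gparv} gives $\delta^{\B}\le n^{-1/2-\theta^2(\kappa-1/2)+o(1)}$, which is below $n^{-\kappa}$ for large $n$.

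\begin{theorem}\label{thm:fast}
Let $0<\theta<1$, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $T\ge2$, and there are inputs $s^+,s^-$ with $\R_{s^+}=c$ on $\{\R_a>\R_b\}$ and $\R_{s^-}=c$ on $\{\R_a<\R_b\}$.
\item[(ii)] $\X$ and $\Y$ are finite, and $T\ge|\X|\lceil n^2\ln^5n\rceil$.
\end{enumerate}
Then $\delta_T(\theta\eps_n;a,b)>n^{-\kappa}$ for all sufficiently large $n$.
\end{theorem}

Case (i) applies whenever $c=\min(\R_a,\R_b)$, with $s^+=b$ and $s^-=a$. It covers randomizers with two inputs and the Laplace mechanism at its endpoints.

Both attacks build a statistic in which user~1 shifts the mean by $\sigma^2$, while each other user contributes variance at most $\sigma^2$. The next lemma, proved in Appendix~\ref{app:test}, turns such a statistic into a test.

\begin{lemma}\label{lem:test}
Fix $\rho>0$ and $0<\theta<1$. Suppose that
\begin{itemize}
\item $\xi_2,\dots,\xi_n$ are independent, $|\xi_i|\le\rho$, $\Var\xi_i\le\sigma^2$, and $|N-\sum_i\xi_i|\le\sqrt n$;
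\item $U_a,U_b\in[-\rho,\rho]$ are independent of $N$, and $\E U_a-\E U_b=\sigma^2$;
\item $\Pr\big[|Z_x-N-U_x|>1/\ln n\big]\le n^{-\kappa}$ for $x\in\{a,b\}$.
\end{itemize}
If $n\ge n_0(\rho,\sigma,\kappa,\theta)$, then some $\psi:\mathbb R\to[0,1]$ satisfies $\E\psi(Z_a)-e^{\theta\eps_n}\E\psi(Z_b)\ge2n^{-\kappa}$.
\end{lemma}

Below, $Y_{i,t}$ is the message of user $i$ in round $t$. Rounds beyond those that an attack needs are ignored.

\subsection{Two rounds}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(i)]
Let all users $i\ge2$ hold $s^+$ in round~1 and $s^-$ afterwards. Write $\varphi=\varphi_+-\varphi_-$ for the positive and negative parts. The adversary computes
\[
Z=\sum_{y\in M_1}\varphi_+(y)-\sum_{y\in M_2}\varphi_-(y)=\sum_{i=1}^n\xi_i,
\qquad \xi_i=\varphi_+(Y_{i,1})-\varphi_-(Y_{i,2}).
\]
The two terms of $\xi_i$ have opposite signs. So, however the client correlates its messages,
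\[
\E\xi_i^2\le\int\varphi_+^2\R_{s^+}+\int\varphi_-^2\R_{s^-}=\sigma^2\qquad(i\ge2).
\]
If user~1 holds $x$, then $U_x=\xi_1$ has mean $\int\varphi\R_x$. Apply Lemma~\ref{lem:test} with $N=\sum_{i\ge2}\xi_i$.
\end{proof}

\subsection{Polynomially many rounds}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(ii)]
Use $m=\lceil n^2\ln^5n\rceil$ blocks of $|\X|$ rounds. In each block, each user $i\ge2$ runs through $\X$ in a fixed cyclic order from an independent uniformly random starting value. Let $x_{i,t}$ be her value in round $t$. We find a test, depending on this random schedule, whose advantage averages to at least $2n^{-\kappa}$. Some fixed schedule then does as well.

\emph{The statistic.}
For a sequence $u=(u_t)$ of vectors in $\mathbb R^{\Y}$, let $\Av u$ be its average over all rounds. Let $\Av_{i,s}u$ be its average over the $m$ rounds with $x_{i,t}=s$. With coordinatewise minima, define
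\[
\partial_{i,s}u=\Av_{i,s}u-\Av u,\qquad
V(u)=\Av u+\sum_{i\ge2}\min_{s\in\X}\big(\R_s+\partial_{i,s}u\big).
\]
Let $e_{i,t}$ be the indicator vector of $Y_{i,t}$. For $i\ge2$ put $d_{i,t}=e_{i,t}-\R_{x_{i,t}}$, and let $d=\sum_{i\ge2}d_i$. The sequence $e_1+d$ can be computed from the transcript and the schedule. Set
\[
Z_x=\langle\varphi,V(e_1+d)\rangle,\qquad
N=\langle\varphi,V(d)\rangle,\qquad
U_x=\langle\varphi,\Av e_1\rangle .
\]
Then $U_x$ is bounded, is independent of the schedule and of the other users, and has mean $\langle\varphi,\R_x\rangle$.

\emph{The contribution of one user.}
Let $K_{i,s}=\Av_{i,s}e_i$, a probability vector with mean $\R_s$. Put $K_i=\min_sK_{i,s}$ and $\xi_i=\langle\varphi,K_i\rangle$. The $\xi_i$ are independent and bounded. The vector $K_i$ is nonnegative, has total mass at most one, and satisfies $\E K_i\le c$. By the Cauchy--Schwarz inequality,
\[
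\E\xi_i^2\le\E\langle\varphi^2,K_i\rangle\le\sigma^2 .
\]
Moreover $\R_s+\partial_{i,s}d_i=K_{i,s}-\Av d_i$, so $\Av d_i+\min_s(\R_s+\partial_{i,s}d_i)=K_i$. With $\|\varphi\|_1=\sum_y|\varphi(y)|$, it follows that
\begin{align}
\Big|N-\sum_{i\ge2}\xi_i\Big|&\le\|\varphi\|_1\sum_{i\ge2}\max_s\|\partial_{i,s}(d-d_i)\|_\infty,\label{eq:errN}\\
|Z_x-N-U_x|&\le\|\varphi\|_1\sum_{i\ge2}\max_s\|\partial_{i,s}e_1\|_\infty.\label{eq:errZ}
\end{align}

\emph{The errors.}
Let $u$ be $e_1$ or $d-d_i$. In either case $u$ is independent of the schedule of user $i$. Given $u$, each coordinate of $\partial_{i,s}u$ is an average of $m$ independent centered terms, each in an interval of length $2\max_t\|u_t\|_\infty$. By Hoeffding's inequality, its absolute value is at most $\max_t\|u_t\|_\infty\ln n/\sqrt m$, except with probability $2e^{-(\ln n)^2/2}$.

Each coordinate of $d_t-d_{i,t}$ is a sum of fewer than $n$ independent centered variables in $[-1,1]$. Its absolute value is at most $\sqrt n\ln n$, with the same failure probability. There are polynomially many such events. Hence, except with probability $n^{-\omega(1)}$, the right side of~\eqref{eq:errN} is $O(\sqrt{n/\ln n})$ and that of~\eqref{eq:errZ} is $O((\ln n)^{-3/2})$.

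Redefine $N$ to be $\sum_i\xi_i$ whenever the two differ by more than $\sqrt n$. This keeps $N$ independent of $U_x$. For large $n$ all the hypotheses of Lemma~\ref{lem:test} hold, uniformly over the clients.
\end{proof}

\section{Worst-Case Inputs}\label{sec:pair}

We now maximize the blanket bound over pairs, for randomizers that satisfy the assumption of Property~\ref{prop:gparv}. Following~\cite{SCW25}, a randomizer is \emph{input-symmetric} if, for each $\eps$, the law of $G_\eps^{a,b}$ is the same for all $a\ne b$. The \emph{joint composition} of $\R^1,\dots,\R^m$ acts on the product of their domains and applies $\R^j$ independently to coordinate $j$. By a \emph{unimodal mechanism} we mean $\R_x(y)=f(y-x)$ on an interval of inputs $[-h,h]$, where the density $f$ is positive, even, and nonincreasing on $[0,\infty)$. Laplace, Gaussian and Cauchy noise are examples.

\begin{theorem}\label{thm:pair}
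Let $\R$ be a joint composition of $m\ge1$ randomizers, each of which is a unimodal mechanism or is input-symmetric. For all $n$ and $\eps\ge0$, the bound $\delta^{\B}(\eps;a,b)$ is maximized by every pair that takes opposite endpoints in the unimodal coordinates and differs in all the others. If all the factors are input-symmetric, the bound depends only on the set of coordinates in which $a$ and $b$ differ, and it is nondecreasing in that set.
\end{theorem}

With Theorem~\ref{thm:exact}, this shows that one GPARV gives the exact long-run privacy of these mechanisms.

\subsection{An order that is preserved by joint composition}

Write $Z\cx Z'$ if $\E\psi(Z)\le\E\psi(Z')$ for all convex $\psi$. Let $q_p(Z)=\int_{1-p}^1F_Z^{-1}$ be the integral of the upper quantiles of $Z$. We use the following standard facts about integrable variables~\cite{SS07,DDG02}.
\begin{itemize}
\item If $\E Z=\E Z'$, then $Z\cx Z'$ is equivalent to $q_p(Z)\le q_p(Z')$ for all $p$. It is also equivalent to $\E(Z-t)_+\le\E(Z'-t)_+$ for all $t$.
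\item The functional $q_p$ is positively homogeneous and subadditive. It is additive on \emph{comonotone} pairs, which are those supported on a chain of the coordinatewise order on $\mathbb R^2$.
\end{itemize}
Every $A_x$ has mean $1/\gamma$, so the means agree in all the comparisons below.

\begin{definition}
Write $(a,b)\preceq(a',b')$ if $uA_a-vA_b\cx uA_{a'}-vA_{b'}$ for all $u,v\ge0$.
\end{definition}

\begin{lemma}\label{lem:order}
If $(a,b)\preceq(a',b')$, then $\delta^{\B}(\eps;a,b)\le\delta^{\B}(\eps;a',b')$ for all $n$ and $\eps$. If the relation holds in every coordinate of a joint composition, it holds for the composition.
\end{lemma}

\begin{proof}
The relation gives $G_\eps^{a,b}\cx G_\eps^{a',b'}$. Replace the summands in Property~\ref{prop:gparv} one at a time, using the convexity of $z\mapsto(z+t)_+$.

In a joint composition $c$ is the product of the factors' functions $c^j$. Hence $A_x=\prod_jA^j_{x_j}$, and different coordinates are independent. Given all coordinates except $j$, the variable $uA_a-vA_b$ has the form $u'A^j_{a_j}-v'A^j_{b_j}$ with $u',v'\ge0$. So we can again replace one coordinate at a time.
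\end{proof}

\subsection{Input-symmetric randomizers}

\begin{lemma}\label{lem:sym}
For an input-symmetric randomizer, $(a,b)\preceq(a',b')$ whenever $a'\ne b'$.
\end{lemma}

\begin{proof}
For $v\ge u>0$, input symmetry says that $uA_a-vA_b$ has the same law for all $a\ne b$. Exchanging $a$ and $b$ covers $u\ge v>0$, and continuity covers $uv=0$. This settles the case $a\ne b$. It also shows that all the $A_x$ have the same law, that of a variable $A$.

For $a=b$ we must show that $(u-v)A\cx Z$, where $Z=uA_{a'}-vA_{b'}$. If $u\ge v$, subadditivity gives $q_p(Z)\ge q_p(uA_{a'})-q_p(vA_{b'})=q_p((u-v)A)$. If $u<v$, it gives $q_p(Z)\ge q_p(-vA_{b'})-q_p(-uA_{a'})=q_p((u-v)A)$.
\end{proof}

\subsection{Unimodal mechanisms}

\begin{lemma}\label{lem:uni}
For a unimodal mechanism, $(a,b)\preceq(h,-h)$ and $(a,b)\preceq(-h,h)$ for all $a,b$.
\end{lemma}

\begin{proof}
Here $c(y)=f(|y|+h)$. We first show that $A_x\cx A_h$ for every $x$. By reflection, $A_x$ and $A_{-x}$ have the same law, so let $0\le x\le h$. Both variables are at least one and have the same mean, so it suffices to compare $\E(\,\cdot-t)_+$ for $t\ge1$. Substituting $y\mapsto h+x-y$ on the negative half-line gives
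\begin{align*}
\gamma\,\E(A_x-t)_+&=\int_0^\infty\big(f(y-x)-tf(y+h)\big)_+dy+\int_{h+x}^\infty\big(f(y-h)-tf(y-x)\big)_+dy,\\
\gamma\,\E(A_h-t)_+&=\int_0^\infty\big(f(y-h)-tf(y+h)\big)_+dy.
\end{align*}

For $y>h+x$ we have $f(y-h)\ge f(y-x)\ge f(y+h)$. Any numbers $P\ge Q\ge S\ge0$ satisfy
\[
(P-tQ)_++(Q-tS)_+\le(P-tS)_+ .
\]
Indeed, each term on the left is at most the right side, and if both are positive their sum is $P-tS-(t-1)Q$. This compares the integrands on $(h+x,\infty)$.

On $(0,h+x)$, pair each $y<(h+x)/2$ with $y^*=h+x-y$. Put
\[
P=f(y-x)=f(y^*-h),\quad Q=f(y-h)=f(y^*-x),\quad r=tf(y+h),\quad r^*=tf(y^*+h).
\]
Then $P\ge Q$ and $r\ge r^*$, so convexity gives $(P-r)_++(Q-r^*)_+\le(Q-r)_++(P-r^*)_+$. The two sides are the contributions of $\{y,y^*\}$ for $A_x$ and for $A_h$. Hence $A_x\cx A_h$.

Next, $A_h=1$ when $W\le0$, and $A_{-h}=1$ when $W\ge0$. Since both are always at least one, $A_h$ and $-A_{-h}$ are comonotone. The convex order is preserved by negation, so
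\[
q_p(uA_a-vA_b)\le u\,q_p(A_a)+v\,q_p(-A_b)\le u\,q_p(A_h)+v\,q_p(-A_{-h})=q_p(uA_h-vA_{-h}).
\]
This proves the first relation. The second follows by reflection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Apply Lemma~\ref{lem:sym} or Lemma~\ref{lem:uni} in each coordinate, and then Lemma~\ref{lem:order}. For the last statement, note also that $(a,a)\preceq(a',a')$ in an input-symmetric coordinate, because $A_a$ and $A_{a'}$ have the same law.
\end{proof}

\section{Discussion: One Round and Many Rounds}\label{sec:discussion}

Theorem~\ref{thm:exact} does not follow from any one-round lower bound, because the two settings can be far apart.

\begin{example}\label{ex:gap}
On input $(x,j)\in\{0,1\}\times[k]$, send a binary randomized response to $x$ together with a uniform element of $[k]\setminus\{j\}$. One shuffled round is within total variation distance $n/k$ of shuffled randomized response with independent uniform tags. For large $k$ it therefore has almost the same amplification. However, $c=0$, so the blanket view is the message of user~1 alone. By Theorem~\ref{thm:exact}, no client keeps any amplification in the long run.
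\end{example}

An analysis that improves on the blanket is thus possible, but in this model it has to use a limit on the number of rounds or on how the other values change. For limits on the sets of values, Theorem~\ref{thm:exact} gives the exact gain. For limits on the number of rounds, the rate at which $\delta_T$ approaches $\delta^{\B}$ remains open.

\section{Limitation}\label{sec:limitation}

For clients that are not sticky, the threshold $T_0$ in Theorem~\ref{thm:lower} comes from Ramsey's theorem and compactness, and we have no useful estimate of it. Theorem~\ref{thm:fast} has explicit round counts, but it matches the blanket only to first order, for a fixed pure randomizer as $n\to\infty$.

Our attacks use a worst-case schedule, as the definition of DP allows, and natural data may reveal less. The lower bounds also require independent clients that send a message with distribution $\R(x_t)$ in every round. They do not cover users who share secret randomness, or protocols that change the per-round distribution.

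Theorem~\ref{thm:pair} concerns the blanket bound, and hence the long-run limit. It does not identify the most vulnerable pair of datasets in a single round.

\section{Conclusion}

Under unboundedly repeated collection, the blanket bound is exactly the best privacy that independent clients for a given randomizer can offer to a user with a constant value. The lazy client attains it while storing one message and one real number. For the Laplace mechanism and for joint compositions of input-symmetric randomizers, the worst pair is the one considered by Su et al., so the quantity that their algorithm computes is this optimum.

\appendix
\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

\begin{proof}
All implied constants depend only on $\rho,\sigma,\kappa,\theta$. Subtracting $\sum_i\E\xi_i$ from $N$ and from both $Z_x$, we may assume that $\E\xi_i=0$ and $|\xi_i|\le2\rho$. Let $\Xi=\sum_i\xi_i$ and $v=\Var\Xi\le n\sigma^2$. Put
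\[
\eps=\theta\eps_n,\qquad \theta'=\frac{1+\theta}2,\qquad \lambda=\frac{\theta'\eps_n}{\sigma^2},\qquad t=\lambda v+\sqrt n\,(\ln n)^{1/3}.
\]

The third derivative of $s\mapsto\ln\E e^{s\Xi}$ is $O(n)$. Hence $\ln\E e^{\lambda\Xi}=\lambda^2v/2+o(1)$, and under the measure tilted by $e^{\lambda\Xi}$ the mean of $\Xi$ is $\lambda v+O(\ln n)$. The $\xi_i$ remain independent under this measure. By Hoeffding's inequality, the tilted probability of $\Xi>t-\sqrt n$ is $\exp(-\Omega((\ln n)^{2/3}))$. Since $\lambda|N-\Xi|=O(\sqrt{\ln n})$, we obtain
\begin{equation}\label{eq:tilt}
\E\big[e^{\lambda N}\mathbf 1_{N>t}\big]=o\big(\E e^{\lambda N}\big),
\qquad
\E e^{\lambda(N-t)}\ge e^{-\lambda^2v/2-o(\ln n)}\ge n^{-\theta'^2(\kappa-1/2)-o(1)}.
\end{equation}

Let $H(z)=e^{\lambda(z-t-\rho-1)}$ and $\psi=\min(1,H)$. Define
\[
F(z)=\E\,\psi\Big(z+U_a-\frac1{\ln n}\Big)-e^\eps\,\E\,\psi\Big(z+U_b+\frac1{\ln n}\Big).
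\]
For $z\le t$ the truncation at one is inactive, and expanding the exponentials gives
\[
F(z)=H(z)\big(\lambda\sigma^2-\eps+o(\lambda)\big)=H(z)\,\lambda\sigma^2\big(1-\theta/\theta'+o(1)\big).
\]
For every $z$ we have $F(z)\ge-O(\lambda)\psi(z)\ge-O(\lambda)H(z)$, because $\ln\psi$ is $\lambda$-Lipschitz and $\eps=O(\lambda)$. Together with~\eqref{eq:tilt}, these bounds give
\[
\E F(N)\ge\Omega(\lambda)\,\E H(N)\ge n^{-1/2-\theta'^2(\kappa-1/2)-o(1)}.
\]

The function $\psi$ is nondecreasing and $U_x$ is independent of $N$, so
\[
\E\psi(Z_a)-e^\eps\E\psi(Z_b)\ge\E F(N)-(1+e^\eps)n^{-\kappa}.
\]
Since $1/2+\theta'^2(\kappa-1/2)<\kappa$, the right side is at least $2n^{-\kappa}$ for large $n$.
\end{proof}

\end{document}
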